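# Beating Factor Two in Survivable Network Design with Edge Duplication: Any Fixed Number of Nested, Divisible Connectivity Levels Above One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study survivable network design with edge duplication and arbitrary nonnegative costs. The overlay bound of Balakrishnan, Magnanti, and Mirchandani grows with the number of connectivity levels, and the best general guarantee is Jain's factor of 2. We improve on 2 under two assumptions: the requirement between two critical nodes is the smaller of their levels, and each of the k critical levels divides the next. If no requirement equals one, a polynomial-time heuristic costs at most 2 − ε_k times the value of the cutset linear program. The constant ε_k > 0 is very small, but depends only on k. If arbitrary unit requirements are also present and the lowest critical level is at least four, we obtain a sharper bound relative to the connectivity-dividing formulation, and a ratio of 2 − ε_k/1250 relative to the integer optimum.

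## 1. Introduction

Communication networks commonly offer several grades of protection. A household may have one route to the backbone, a local office four, and a major hub eight. Building a separate layer for each grade can be wasteful, because routes between hubs also protect the smaller sites along the way. This sharing makes problems with several grades harder to analyze than problems with one.

In the survivable network design (SND) problem, we are given a connected graph G = (N,E), nonnegative edge costs c, and symmetric integer requirements r_ij ≥ 0. We seek a cheapest network with r_ij edge-disjoint paths between each pair i, j. Throughout this paper we permit *edge duplication*: the network may buy any number of copies of an edge. The *level* of node i is ρ_i = max_j r_ij. A node is *Steiner*, *secondary*, or *critical* according as its level is 0, 1, or at least 2. Problems with secondary nodes are called *multi-connected network with branches* (MNB) problems.

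Balakrishnan, Magnanti, and Mirchandani [1994], henceforth BMM, introduced a connectivity-dividing formulation of the MNB problem. Its linear programming value Z_DIV lies between the cutset bound Z_CUT and the integer optimum Z_IP. Their main result (BMM, Theorem 11) compares an overlay heuristic with Z_DIV. For the levels 0, 1, 4, 8, …, 2^{k+1}, its tree+matching version has ratio (3k+6)/4.

Jain [2001] later obtained a design of cost at most 2Z_CUT for every SND problem. No smaller factor is known in general (see Hommelsheim and Kollenberg [2026]), but several special cases have better bounds.

- For a single critical level shared by all terminal pairs, the tree+matching heuristic has ratio at most 5/3 (Goemans and Bertsimas [1993]). A ratio tending to 1 is possible as the level grows (Hershkowitz, Klein, and Zenklusen [2024]).
- When r_ij = min{ρ_i, ρ_j}, Boyd and Cameron [2009] obtain roughly 3/2 times the quotient of the largest and smallest positive levels. This beats 2 only if the levels are close together.
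- For unit requirements, Ahmadi et al. [2025] broke the factor of 2, and Gupta and Traub [2025] reached 1.994.
- For two-edge-connected spanning subgraphs without duplication, Hommelsheim and Kollenberg [2026] beat 2 when the costs are positive and have bounded ratio.

To our knowledge, 2 has remained the best published ratio even for the levels {0,2,4} with r_ij = min{ρ_i, ρ_j}.

Let q_1 < … < q_k be the critical levels. We call the critical requirements *nested* if r_ij = min{ρ_i, ρ_j} for all critical nodes i and j, and *divisible* if each q_j divides q_{j+1}. Define

$$\varepsilon_k = 2^{\,7-9\cdot 5^{k-1}} .$$

For nested, divisible critical requirements, we give polynomial-time heuristics with the following guarantees.

**(a)** If there are no secondary nodes, the cost is at most (2 − ε_k) Z_CUT (Theorem 10).

**(b)** If q_1 ≥ 4, then for any pattern of unit requirements the cost is at most 2Z_DIV − (2/5) ε_k Z_C, where Z_C is the cutset bound for the critical requirements alone (Theorem 12). A ratio of 2 − ε_k/1250 relative to Z_IP follows (Corollary 13).

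For each fixed k these ratios are bounded away from 2, whatever the graph, the costs, and the sizes of the levels. We do not improve on 2 for general requirements, or when secondary nodes are present and q_1 is 2 or 3.

Our approach extends BMM's idea of splitting the requirements. Suppose that the levels are 2, 4, 8, …, and round half of the linear programming solution. The result is a two-edge-connected core with branches attached. If the branches are cheap, doubling them finishes level 2, and the other half of the problem has one level fewer. If they are expensive, we show how to do better than doubling the entire design.

Section 2 presents the formulations and the known results that we use. Section 3, the main step, treats expensive branches. Section 4 analyzes the resulting heuristics.

**Notation:**

Because edges can be duplicated, we may triangularize the graph. We therefore assume that G is complete and that c satisfies the triangle inequality. A *design* is a nonnegative integer vector on the edges. We identify an edge set with its incidence vector, and write χ_f for the unit vector of edge f. The set of edges with exactly one end in S is δ(S). For a vector x, we write x(δ(S)) for its sum over this set and c(x) for its cost.

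A *type vector* t assigns a nonnegative integer t_i to each node and represents the requirements min{t_i, t_j}. Fix a *root* s of largest type. A *cut* is a nonempty set S ⊆ N∖{s}, and t(S) is the largest type in S. A vector x ≥ 0 is *feasible for t* if x(δ(S)) ≥ t(S) for every cut S. We let Z(t) be the least cost of such a vector. This value is monotone in t, and Z(λt) = λZ(t).

## 2. Formulations and Rounding Tools

### 2.1 Cutset and connectivity-dividing formulations

Let r(S) be the largest requirement between a node in S and a node outside S. The cutset bound Z_CUT is the least cost of a vector x ≥ 0 with x(δ(S)) ≥ r(S) for all S. The integer solutions are exactly the feasible designs.

The relaxation of BMM's connectivity-dividing formulation, in its halving form, is

$$
\begin{aligned}
Z_{DIV}=\min\ & c(x)+c(y)\\
\text{subject to }\ & x(\delta(S))\ge 1 && \text{if } r(S)=1,\\
& x(\delta(S))\ge r(S)/2,\quad y(\delta(S))\ge r(S)/2 && \text{if } r(S)\ge 2,\\
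& x\ge y\ge 0 .
\end{aligned}
$$

To see that Z_DIV ≤ Z_IP, assign the bridges of an optimal design to x, and share its other edges equally between x and y. Both linear programs can be solved in polynomial time, using minimum cuts for separation.

### 2.2 Known results

**Proposition 1** (Jain [2001]; Lau, Naor, Salavatipour, and Singh [2009]):

*Consider any SND problem with nonnegative costs, not necessarily triangular. Let a be a design, and let x ≥ 0 be a rational vector such that a + x satisfies the cutset constraints. In polynomial time we can find a design u, using only edges in the support of x, such that a + u is feasible and*

$$c(u)\le 2c(x),\qquad u(\delta(v))\le 2x(\delta(v))+5\quad\text{for every node } v .$$

The cited theorem concerns unit-capacity edges, weakly supermodular requirements, and integer degree bounds b_v. It gives cost at most twice the linear programming value and degrees at most 2b_v + 3. To obtain the form above, buy ⌊x⌋ and apply the theorem to the residual requirements. Use x − ⌊x⌋ as the fractional solution and its degrees, rounded up, as the bounds. By *rounding x* we mean applying Proposition 1, with a = 0 unless stated otherwise.

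**Proposition 2** (Goemans and Bertsimas [1993]):

*With triangular costs, deleting the nodes of type 0 does not change Z(t). If all positive types equal the same number q ≥ 2, the polynomial-time tree+matching heuristic finds a design feasible for t of cost at most (5/3)Z(t).*

A *T-join* is an edge set whose nodes of odd degree are exactly those in T.

**Proposition 3** (Edmonds and Johnson [1973]):

*In a connected graph with nonnegative costs and |T| even, a cheapest T-join can be found in polynomial time. Its cost is at most c(y) for every y ≥ 0 such that y(δ(S)) ≥ 1 whenever |S ∩ T| is odd.*

### 2.3 Core and branches

We write G/C for the graph obtained by contracting the node set C, keeping parallel edges.

**Proposition 4:**

*Let g be a type vector with positive entries. In polynomial time we can find a node set C containing s, a design A with all its edges inside C, and a minimum spanning tree B of G/C such that c(A) + c(B) ≤ 2Z(g) and the following hold for every cut S.*

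*(i) If S meets C, then A(δ(S)) ≥ max{2, g(S)}.*

*(ii) If S misses C, then g(S) = 1 and B(δ(S)) ≥ 1.*

**Proof:**

Round an optimal solution for Z(g) to obtain a connected design H of cost at most 2Z(g). Let C be the two-edge-connected component of H containing s, and let A be the part of H inside C. Every node of type at least 2 belongs to C, which gives (ii).

A simple path of H between two nodes of C stays inside C. Hence A contains max{2, g_v} edge-disjoint paths from each v ∈ C∖{s} to s, which gives (i). The other edges of H connect G/C, so they cost at least c(B). ♦

We call (C,A,B) a *skeleton* for g. We refer to the cuts in (i) as *core cuts* and those in (ii) as *branch cuts*. The design A + B is feasible for g.

## 3. Improving on Doubling

Throughout this section, g is a type vector with positive entries, (C,A,B) is a skeleton for g, and x is an optimal fractional solution for 2g. Set

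$$Z=c(x)=Z(2g)=2Z(g),\qquad b=c(B).$$

Then c(A) + b ≤ Z, so the doubled skeleton is feasible for 2g and costs at most 2Z. We will save an amount that depends only on b and Z. Assume that b > 0, and put

$$L=2Z/b\ \ge 2 .$$

Root B at the contracted node. For f ∈ B, let S_f be the set of nodes below f. Then f is the only edge of B in δ(S_f). Because B is a minimum spanning tree, f is also a cheapest edge of δ(S_f).

We construct three designs feasible for 2g, and define Δ so that the cheapest of them costs 2Z − Δ. The constructions do not depend on Δ. Each design gives an inequality involving Δ, and together these inequalities bound Δ from below.

### 3.1 The Join design

Let T be the set of nodes of G/C with odd degree in B, and let J be a cheapest T-join in G/C. The **Join design** is 2A + B + J.

This is the parity correction of Christofides [1976]. We analyze it with a fractional join, as in Wolsey [1980]. The idea of mixing the tree into that join appears in An, Kleinberg, and Shmoys [2015].

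**Proposition 5:**

*The Join design is feasible for 2g, and Δ ≥ 0. Moreover, every vector w ≥ 0 satisfies*

$$\sum_{f\in B} c_f\,\min\{L,\ w(\delta(S_f))\}\ \le\ c(w)+2L\Delta . \tag{3.1}$$

**Proof:**

The design 2A satisfies the core cuts. In G/C, the design B + J is connected and has even degrees, so it crosses every branch cut at least twice. The total cost is at most 2Z − (b − c(J)), and therefore Δ ≥ b − c(J). Since B is itself a T-join, Δ ≥ 0.

Let μ_f = min{L, w(δ(S_f))}, and define

$$y=\frac{w}{2L}+\sum_{f\in B}\Big(1-\frac{\mu_f}{2L}\Big)\chi_f .$$

Consider a node set of G/C containing an odd number of nodes of T. Its boundary contains an odd number of edges of B. If it contains only f, the boundary is δ(S_f), and its y-value is at least 1. Otherwise it contains at least three edges of B, each with y-value at least 1/2. Proposition 3 now gives

$$b-\Delta\ \le\ c(J)\ \le\ c(y)\ =\ b+\frac{1}{2L}\Big(c(w)-\sum_{f\in B}c_f\mu_f\Big),$$

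which is (3.1). ♦

Call f ∈ B *light* if x(δ(S_f)) ≤ L. Taking w = x in (3.1) shows that the other edges of B cost at most Z/L + 2Δ = b/2 + 2Δ.

Let W_1, …, W_h be the maximal sets S_f with f light. We call them *limbs*. They are pairwise disjoint, miss C, and satisfy x(δ(W_i)) ≤ L. Let B_i = {f ∈ B : S_f ⊆ W_i}. This set consists of the tree edge leaving W_i and the *inner* edges, which form a spanning tree of W_i. Every light edge belongs to some B_i, so

$$\sum_i c(B_i)\ \ge\ b/2-2\Delta . \tag{3.2}$$

### 3.2 The Rerouting design

From now on, let w be the restriction of x to the edges with both ends in the same limb. Put ℓ_f = w(δ(S_f)) for f ∈ B. This is the load that f receives if we move the value of each edge of w onto the tree path between its ends. It is zero unless f is an inner edge. We make this move, but cap each load at L:

$$\hat x=x-w+\sum_{f\in B}\min\{L,\ell_f\}\,\chi_f .$$

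**Proposition 6:**

*The vector x̂ is feasible for 2g, and c(x̂) ≤ Z + 2LΔ.*

**Proof:**

The cost bound follows from (3.1). Call f *capped* if ℓ_f > L. Replacing an edge by a path between its ends decreases no cut value. Hence x̂ satisfies every cut whose boundary contains no capped edge.

Suppose that δ(S) contains a capped edge. Then x̂(δ(S)) ≥ L ≥ 2, which suffices if g(S) = 1. If g(S) ≥ 2, let K index the limbs that have a capped edge in δ(S), and set

$$S'=S\setminus\bigcup_{i\in K}W_i .$$

Only nodes with g_v = 1 are removed, so S′ is a cut and g(S′) = g(S). Its boundary contains no capped edge, and thus x̂(δ(S′)) ≥ 2g(S).

Every edge of δ(S′)∖δ(S) leaves some W_i with i ∈ K. Since x̂(δ(W_i)) = x(δ(W_i)) ≤ L, these edges have total value at most |K|L. On the other hand, δ(S)∖δ(S′) contains a capped edge, of value L, from each of these |K| limbs. Therefore x̂(δ(S)) ≥ x̂(δ(S′)). ♦

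Let F = {f ∈ B : ℓ_f ≥ 3/4}. The vector x̂ − (3/4)F is nonnegative, and adding F to it gives a vector feasible for 2g. The **Rerouting design** buys F and rounds x̂ − (3/4)F, using Proposition 1 with a = F. Hommelsheim and Kollenberg [2026] likewise gain by buying edges of value above 1/2 before rounding. The cost of this design is at most

$$c(F)+2c(\hat x)-\tfrac32c(F)\ \le\ 2Z+4L\Delta-\tfrac12c(F).$$

The cost is also at least 2Z − Δ. Since L ≥ 2, we obtain

$$c(F)\ \le\ (8L+2)\Delta\ \le\ 9L\Delta . \tag{3.3}$$

The edges of F divide each limb into connected components, which we call *pieces*. Let n_i be the number of pieces in W_i. The set B_i∖F contains exactly n_i edges: the edge leaving W_i, and n_i − 1 inner edges.

**Proposition 7:**

*Every limb satisfies n_i ≤ 2L − 3.*

**Proof:**

Each piece P of W_i has x(δ(P)) ≥ 2. An edge of δ(P) either leaves W_i, or its tree path leaves P through an inner edge outside F. Each of those n_i − 1 inner edges has load below 3/4 and touches two pieces. Summing over the pieces gives

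$$2n_i\ \le\ x(\delta(W_i))+\tfrac32(n_i-1)\ \le\ L+\tfrac32(n_i-1),$$

which is the claimed bound. ♦

Let f_i be a most expensive edge of B_i∖F, and write

$$\pi_i=c_{f_i},\qquad R_i=S_{f_i},\qquad \Pi=\sum_i\pi_i .$$

Proposition 7 gives c(B_i∖F) ≤ 2Lπ_i. Together with (3.2), this yields

$$b/2\ \le\ 2\Delta+c(F)+2L\,\Pi . \tag{3.4}$$

Each R_i is a union of pieces of W_i, so the sets R_i are pairwise disjoint. Every edge of δ(R_i) costs at least π_i, and

$$2\ \le\ x(\delta(R_i))\ \le\ x(\delta(W_i))+\ell_{f_i}\ \le\ L+\tfrac34\ \le\ \tfrac32L . \tag{3.5}$$

### 3.3 The Discount design

The third design adds a second rounded solution for g to the skeleton. We compute it with a small discount on the edges leaving each R_i. If the new solution leaves R_i only once, the discount yields a saving. If it leaves R_i more than once, we can try to delete f_i from the skeleton.

For this trade to be profitable, the new solution must not leave R_i too often. We therefore route δ(R_i) through a few auxiliary nodes, whose degrees Proposition 1 controls.

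**Proposition 8:**

*In polynomial time we can construct a design, the **Discount design**, that is feasible for 2g and costs at most*

$$2Z+3L\,c(F)-\frac{\Pi}{65L}.$$

**Proof:**

*Step 1: Adding portals.* For each piece P contained in some R_i, choose a node of P and add a copy of it, with type 0 and the same distances. Call this copy the *portal* of P. For v in such a piece, let v′ be its portal. For all other nodes, let v′ = v. Let R_i′ consist of R_i and its portals.

For each edge {u,v} lying in at least one δ(R_i), move its x-value onto the path u, u′, v′, v, omitting trivial steps. The resulting vector x′ is feasible for 2g on the enlarged node set.

The path costs at most c_uv + 2c_{uu′} + 2c_{vv′}. For u ∈ R_i, the triangle inequality gives c_{uu′} ≤ c(F ∩ B_i). Every moved edge with an end in R_i belongs to δ(R_i). Hence, by (3.5),

$$c(x')\ \le\ Z+2\sum_i x(\delta(R_i))\,c(F\cap B_i)\ \le\ Z+3L\,c(F).$$

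The construction also has the following properties.

- x′(δ(R_i′)) = x(δ(R_i)) ≥ 2.
- Every edge of δ(R_i′) in the support of x′ touches a portal in R_i′ and costs at least π_i.
- The x′-degrees of the portals in R_i′ sum to 2x(δ(R_i)) ≤ 3L.

*Step 2: Rounding with discounts.* Let θ = 1/(65L). For each i, reduce the cost of every support edge in δ(R_i′) by θπ_i. An edge receives at most two reductions, so the new costs c̃ are nonnegative. Round x′/2 with these costs to obtain a design H feasible for g with c̃(H) ≤ c̃(x′).

Write d_i = H(δ(R_i′)). We have

$$\tilde c(H)=c(H)-\theta\sum_i\pi_i d_i,\qquad \tilde c(x')\le c(x')-2\theta\,\Pi ,$$

and therefore

$$c(H)\ \le\ Z+3L\,c(F)+\theta\sum_i\pi_i\,(d_i-2). \tag{3.6}$$

Summing the degree bound of Proposition 1 over the portals in R_i′, and using Proposition 7, gives

$$d_i\ \le\ 3L+5n_i\ \le\ 13L . \tag{3.7}$$

Now merge each portal with the node it copies. The design H keeps its cost, remains feasible for g, and satisfies H(δ(R_i)) = d_i.

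*Step 3: Deleting branch edges.* Let I = {i : d_i ≥ 2}. For each i ∈ I, mark two edge copies of H in δ(R_i). Say that distinct i, j ∈ I *conflict* if an edge marked for either one joins R_i to R_j.

Any set of m indices contains at most 2m conflicting pairs. Every subgraph of the conflict graph therefore has a vertex of degree at most 4, and we can color the graph greedily with five colors. Choose a color class D with

$$\sum_{i\in D}\pi_i\ \ge\ \tfrac15\sum_{i\in I}\pi_i .$$

Let B⁻ = B∖{f_i : i ∈ D}. The Discount design is A + B⁻ + H.

*Feasibility.* Both A and H cross a core cut S at least g(S) times. A branch cut S needs two edges, and H supplies at least one. If B⁻ also crosses S, we are done.

Otherwise S is a union of components of B⁻ in G/C, none containing the contracted node. These components are the sets R_i with i ∈ D. Take any one of them contained in S. Its two marked edges end outside all these components, because D has no conflicts. So H crosses S at least twice.

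*Cost.* By (3.6) and c(A) + b ≤ Z, the design costs at most

$$2Z+3L\,c(F)+\sum_{i\notin I}\theta\,(d_i-2)\,\pi_i+\sum_{i\in I}\Big(\theta\,(d_i-2)-\tfrac15\Big)\pi_i .$$

For i ∉ I we have d_i ≤ 1, so the coefficient of π_i is at most −θ. For i ∈ I, inequality (3.7) gives θd_i ≤ 1/5, so the coefficient is at most −2θ. The two sums therefore total at most −θΠ. ♦

### 3.4 Combining the three designs

**Theorem 9:**

*Let g be a type vector with positive entries and Z(2g) > 0. Given a skeleton (C,A,B) for g, let β = c(B)/Z(2g). In polynomial time we can find a design feasible for 2g of cost at most*

$$\big(2-2^{-17}\beta^5\big)\,Z(2g).$$

**Proof:**

If β = 0, use the doubled skeleton. Otherwise use the cheapest of the three designs. The Discount design costs at least 2Z − Δ, so Proposition 8 and (3.3) give

$$\Pi\ \le\ 65L\,\big(\Delta+3L\,c(F)\big)\ \le\ 65L\,(1+27L^2)\,\Delta .$$

Substitute this bound and (3.3) into (3.4). Since L ≥ 2,

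$$b/2\ \le\ \big(2+9L+130L^2+3510L^4\big)\Delta\ \le\ 2^{12}L^4\Delta .$$

Finally, b = βZ and L = 2/β, so Δ ≥ 2^{−17}β⁵Z. ♦

## 4. Worst-case Analysis of Heuristics for Divisible Levels

### 4.1 Problems without secondary nodes

Let t be a type vector whose distinct positive values q_1 < … < q_k are at least 2, with each dividing the next. The following heuristic removes one level at a time.

**Peeling heuristic:**

*Step 1:* Delete the nodes of type 0. If k = 1, return the tree+matching design. If Z(t) = 0, round an optimal fractional solution and return the result.

*Step 2:* Set p = q_1, m = ⌊p/2⌋, and g = t/p. Find a skeleton (C,A,B) for g.

*Step 3:* Let Q be the design for 2g given by Theorem 9. Form

$$U_1=mQ+(p-2m)(A+B).$$

*Step 4:* Set t′_v = m g_v if g_v ≥ 2, and t′_v = 0 otherwise. Apply the heuristic recursively to t′, obtaining a design Q′. Form

$$U_2=(p-m)A+pB+Q'.$$

*Step 5:* Return the cheaper of U_1 and U_2.

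The vector t′ has k − 1 distinct positive values. They are at least 2 and each divides the next, so the recursive call is valid. There is at most one call per level, and the running time is polynomial even if k is not fixed.

**Theorem 10:**

*Consider an SND problem with edge duplication, no secondary nodes, and nested, divisible critical requirements with k levels. The Peeling heuristic, applied to t = ρ, produces a feasible design of cost at most*

$$(2-\varepsilon_k)\,Z_{CUT},\qquad \varepsilon_k=2^{\,7-9\cdot5^{k-1}} .$$

**Proof:**

Here Z_CUT = Z(t), and we may assume that this value is positive. The constants satisfy ε_1 = 1/4 and ε_k = 2^{−28}ε_{k−1}^5. Proposition 2 proves the case k = 1. For k ≥ 2, we use induction. Write ε = ε_{k−1} and β = c(B)/Z(2g), and note that

$$c(A)+c(B)\ \le\ Z(2g)=\frac{2Z(t)}{p},\qquad \frac mp\ \ge\ \frac13 .$$

The design U_1 crosses each cut S at least 2m·g(S) + (p − 2m)g(S) = t(S) times. By Theorem 9,

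$$c(U_1)\ \le\ \big(p-2^{-17}m\beta^5\big)\frac{2Z(t)}{p}\ \le\ \big(2-2^{-18}\beta^5\big)Z(t). \tag{4.1}$$

To check that U_2 is feasible, consider three kinds of cuts.

- A branch cut requires p edges, and pB supplies them.
- A core cut with g(S) = 1 also requires p edges. The design (p − m)A supplies at least 2(p − m) ≥ p.
- A core cut with g(S) ≥ 2 receives at least (p − m)g(S) edges from the copies of A, and at least t′(S) = m·g(S) from Q′.

Since t′ ≤ (m/p)t, we have Z(t′) ≤ (m/p)Z(t). The induction hypothesis gives

$$
\begin{aligned}
c(U_2)&=(p-m)\big(c(A)+c(B)\big)+m\,c(B)+c(Q')\\
&\le \frac{2(p-m)+2m\beta+(2-\varepsilon)m}{p}\,Z(t)\\
&=\Big(2-\frac mp(\varepsilon-2\beta)\Big)Z(t).
\end{aligned}\tag{4.2}
$$

If β ≥ ε/4, then (4.1) is at most (2 − 2^{−28}ε⁵)Z(t). If β < ε/4, then (4.2) is at most (2 − ε/6)Z(t). Both bounds are at most (2 − ε_k)Z(t). ♦

Divisibility is unnecessary between levels that are very far apart.

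**Corollary 11:**

*Consider an SND problem with edge duplication, no secondary nodes, and nested critical requirements with k levels. Suppose that each quotient q_{j+1}/q_j is either an integer or at least 4k/ε_k. Then we can find a feasible design of cost at most (2 − ε_k/3)Z_CUT in polynomial time.*

**Proof:**

Keep q_1, and raise the other levels by rounding each quotient up to an integer. The new levels are divisible. Each level, and hence the cutset bound, grows by a factor of at most

$$\big(1+\varepsilon_k/(4k)\big)^k\ \le\ e^{\varepsilon_k/4}\ \le\ 1+\varepsilon_k/3 .$$

Apply Theorem 10 and use (2 − ε_k)(1 + ε_k/3) ≤ 2 − ε_k/3. ♦

### 4.2 MNB problems

We now allow secondary nodes with any pattern of unit requirements. In particular, an optimal network may have several components. Assume that the critical requirements are nested and divisible, and that q_1 ≥ 4.

Let t_v = ρ_v for critical nodes and t_v = 0 for all other nodes. Then Z_C = Z(t). Put

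$$\lambda=\lfloor q_1/2\rfloor/q_1\ \in\ [\,2/5,\ 1/2\,].$$

The vector λt is integral. Its k distinct positive values are at least 2, and each divides the next.

**Split-and-Peel heuristic:**

*Step 1:* Find an optimal solution (x,y) for Z_DIV and an optimal solution z for Z(t).

*Step 2:* Keep the unit requirements, and multiply all other requirements by 1 − λ. Round x + (1/2 − λ)z for these requirements.

*Step 3:* Add the design that the Peeling heuristic produces for λt.

**Theorem 12:**

*Consider an MNB problem with edge duplication whose critical requirements are nested and divisible, with k levels and q_1 ≥ 4. The Split-and-Peel heuristic runs in polynomial time and produces a feasible design of cost at most*

$$2Z_{DIV}-\tfrac25\,\varepsilon_k\,Z_C .$$

**Proof:**

Consider a cut S. If r(S) = 1, then x(δ(S)) ≥ 1. If r(S) ≥ 2, then r(S) = t(S), and the vector in Step 2 has value at least

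$$\tfrac12 r(S)+\big(\tfrac12-\lambda\big)r(S)=(1-\lambda)\,r(S)$$

on δ(S). This vector is therefore feasible for the requirements of Step 2, which are integers. Step 3 supplies the remaining λr(S) edges whenever r(S) ≥ 2. Thus the final design is feasible.

The vector 2y is feasible for t, so Z_C ≤ 2c(y). By Proposition 1 and Theorem 10, the total cost is at most

$$
\begin{aligned}
2c(x)+(1-2\lambda)Z_C+(2-\varepsilon_k)\lambda Z_C
&=2c(x)+Z_C-\lambda\varepsilon_kZ_C\\
&\le 2Z_{DIV}-\tfrac25\varepsilon_kZ_C .
\end{aligned}
$$

This proves the bound. ♦

**Corollary 13:**

*Under the assumptions of Theorem 12, we can find a feasible design of cost at most (2 − ε_k/1250)Z_IP in polynomial time.*

**Proof:**

We compute two designs and return the cheaper. The first is the design of Theorem 12. If Z_C ≥ Z_IP/500, it meets the bound because Z_DIV ≤ Z_IP.

For the second design, use the polynomial-time 1.994-approximation for Steiner forest (Gupta and Traub [2025], Theorem 1.1) on the unit requirements, and add the Peeling design for t. The result is feasible and costs at most 1.994Z_IP + 2Z_C. If Z_C < Z_IP/500, this is at most 1.998Z_IP, which also meets the bound. ♦

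**Worst-case example:**

The saving in Theorem 12 cannot be replaced by a fixed fraction of Z_DIV. Take a ring of n unit-cost edges. Place all the critical nodes at one ring position, at distance zero from one another. At each other position, place a secondary node that requires one path to the root.

Then Z_C = 0 and Z_IP = n − 1. Setting x = 1/2 on the ring, and making x and y large on the zero-cost edges, shows that Z_DIV ≤ n/2. Hence Z_IP/Z_DIV ≥ 2 − 2/n.

## 5. Conclusions

With edge duplication, Jain's factor of 2 can be improved for any fixed number of nested, divisible critical levels. Without secondary nodes, the improvement holds against the ordinary cutset relaxation, and so it also bounds that relaxation's integrality gap. With secondary nodes and a lowest critical level of at least four, Theorem 12 replaces BMM's growing overlay bound by 2Z_DIV less a fixed fraction of the critical bound Z_C. Corollary 13 then gives a ratio below 2 against the integer optimum.

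Several questions remain open. Our saving ε_k decreases doubly exponentially in k, and we have not obtained one independent of k. Divisibility enters because the heuristic needs integral, proportional shares of the requirements, so the method does not cover the levels {2,3,4}. Nestedness enters because it provides a single core. Finally, when secondary nodes are present and q_1 is 2 or 3, the share λt contains nodes of type 1, and Theorem 10 no longer applies to it.
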